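# Where the heavy ball stops: underdamping and strictly complementary solutions of convex constrained problems

Claude

*Autonomous unpublished manuscript*

**Résumé.** Quel minimiseur atteint la boule pesante avec projection ? En dimension finie, sous des hypothèses de structure et s'il existe une solution strictement complémentaire, nous déterminons un seuil de frottement en deçà duquel presque aucune trajectoire ne converge vers le bord relatif de l'ensemble des solutions. Ce seuil est optimal pour les programmes linéaires dont l'ensemble des solutions n'est pas affine, et pour une classe de programmes quadratiques réguliers.

**Abstract.** We ask which minimizer is reached by the system
$$\ddot u+\gamma\dot u+u-\mathrm{proj}_C(u-\mu\nabla\Phi(u))=0$$
in $\mathbb R^d$. The objective is a linear form plus a smooth function, with positive definite Hessian, of a linear image of $u$. We assume that a strictly complementary solution exists, and that $C$ satisfies a sharpness condition which holds for all polyhedra. We give an explicit $\gamma^*\le 2$ such that, for $\gamma<\gamma^*$, the Cauchy data leading to the relative boundary of the solution set form a null set. The bound is optimal for every linear program whose solution set is not affine, where $\gamma^*=2$, and for a class of regular quadratic programs. For linear programs and $\gamma<2$ we also bound the density of the limit. The null set result extends to an explicit discretization.

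**AMS classification:** 34D05, 37N40, 90C05, 90C20, 90C25.

**Key words:** Heavy ball with friction, gradient-projection method, strict complementarity, critical damping, copositivity, Laplace transform.

## 1 Introduction

We work in $H=\mathbb R^d$, with scalar product $\langle.,.\rangle$ and norm $|.|$, and write $\mathrm{ri}$ for the relative interior. Let $\Phi$ be convex with an $L$-Lipschitz gradient, and let $C$ be closed and convex. We denote by $S$ the solution set, supposed nonempty, of
$$(\mathcal P)\qquad \min\{\Phi(v):v\in C\}.$$
Antipin [2] and Attouch-Alvarez [3] studied, for $\gamma,\mu>0$, the system
$$(\mathcal E)\qquad \ddot u+\gamma\dot u+u-Tu=0,\qquad Tu:=\mathrm{proj}_C(u-\mu\nabla\Phi(u)),$$
with Cauchy data $u(0)=u_0$, $\dot u(0)=v_0$. By [3], all trajectories converge to points of $S$ if $\mu L\le2$ and $\gamma>\sqrt2$. The second condition can be relaxed to $\gamma^2>4/(4-\mu L)$, see Boţ-Csetnek [5]. These theorems do not say *where in $S$* the limit lies.

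The location matters. In linear programming, $\mathrm{ri}\,S$ consists of the strictly complementary solutions, and any one of them reveals the whole optimal face. Interior point methods find such solutions, see Güler-Ye [9]. For projection methods, inertial or not, strict complementarity of the limit is the usual *hypothesis* of identification theorems, see Liang-Fadili-Peyré [11]. The recent work [8] studies identification when it fails. It does fail easily: for $\Phi=0$, the first-order flow $\dot u+u-Tu=0$ stops at $\mathrm{proj}_Cu_0$.

We ask whether inertia carries the ball past the relative boundary of $S$. Under the three assumptions of section 2, the answer is governed by
$$\gamma^*=2\min\{1,\sqrt{\mu\sigma}\},$$
where $\sigma$ is the least positive curvature of $\Phi$ along the hyperplanes which support the optimal face of $C$ at a solution.

* If $\gamma<\gamma^*$, almost no trajectory converges to a point of $S\setminus\mathrm{ri}\,S$ (theorem 3.1).
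* If $\gamma\ge\gamma^*$, an open set of trajectories does, for linear programs with $S$ not affine and for a class of regular quadratic programs (theorem 4.1).
* For linear programs and $\gamma<2$, random data with a bounded, compactly supported density give a limit with a bounded density on $S$ (theorem 5.1).
* For linear programs, adding any fixed momentum $\beta\in\,]0,1/2[$ to the projected gradient algorithm yields a strictly complementary solution for almost every pair of starting points (theorem 5.2).

The closest earlier results that we know are finite termination theorems for feasibility problems under interiority assumptions. They are due to Motzkin-Schoenberg [13] for reflections and to Bauschke-Dao-Noll-Phan [4] for the Douglas-Rachford method. They also exploit overshooting, but do not place the limit in the relative interior. It is known as well that heavy ball methods almost surely avoid strict saddle points, see O'Neill-Wright [14]. That argument uses an unstable direction, whereas the points avoided here are global minimizers, at which $T$ need not be differentiable.

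Our proof has two parts. A positivity argument on Laplace transforms shows that a trajectory can reach the relative boundary only at an exceptionally fast rate. Liouville's formula then shows that such trajectories are negligible. The use of Landau's theorem to exclude solutions of constant sign is borrowed from oscillation theory, see [10].

## 2 A facial formulation of problem $(\mathcal P)$

We take an objective of the type considered by Luo-Tseng [12]:

$(H_\Phi)$ $\ \Phi(u)=f(Bu)+\langle g_0,u\rangle$, where $B$ is linear, $f$ is $\mathcal C^3$ with positive definite Hessian, and $\nabla\Phi$ is $L$-Lipschitz.

This covers linear, convex quadratic and logistic objectives. By strict convexity of $f$, the map $B$ is constant on $S$. Hence $\nabla\Phi$ and $\nabla^2\Phi$ take constant values $g$ and $Q$ on $S$, and $\ker Q=\ker B$. The *optimal face* is
$$F:=\mathrm{Argmin}_C\langle g,.\rangle .$$
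The optimality condition gives $S=F\cap(z+\ker B)$ for any $z\in S$. Our other assumptions are

$(H_C)$ there is $\kappa>0$ such that $\langle g,v-p\rangle\ge\kappa\,\mathrm{dist}(v,F)$ for all $v\in C$, $p\in F$;

$(H_S)$ $\ S\cap\mathrm{ri}\,F\neq\emptyset$.

If $C$ is a polyhedron, $(H_C)$ follows from Hoffman's error bound, and $(H_S)$ says that a strictly complementary solution exists, see [7]. If $\Phi$ is linear, $(H_S)$ is automatic. For an arbitrary closed convex $C$, both assumptions hold when $\mathrm{ri}\,C$ contains an unconstrained minimizer of $\Phi$, since then $g=0$ and $F=C$. The three assumptions are in force from now on.

Let $E$ be the linear space parallel to $\mathrm{aff}\,F$, and put $V:=E\cap\ker B$ and $m:=\dim V$. By [16, Corollary 6.5.1], $\mathrm{ri}\,S=S\cap\mathrm{ri}\,F$, and $\mathrm{aff}\,S$ is parallel to $V$. For $p\in F$, set
$$N(p):=\{n\in E:\langle n,v-p\rangle\le0\ \ \forall v\in F\},\qquad \mathcal N:=\bigcup_{z\in S}N(z)\setminus\{0\}.$$
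For a subspace $W$, let $P_W$ be the orthogonal projector onto $W$ and $Q_W:=P_WQ|_W$. Let $\sigma(W)$ be the least positive eigenvalue of $Q_W$, or $+\infty$ if there is none. We define
$$\sigma:=\inf_{n\in\mathcal N}\sigma(E\cap n^\perp),\qquad \gamma^*:=2\min\{1,\sqrt{\mu\sigma}\}. \tag{1}$$
The letters $c$ and $K$ denote positive constants which may change from line to line.

The first lemma is the usual finite termination argument for weak sharp minima, see [6].

**Lemma 2.1** *There is $\delta>0$ such that $Tu=\mathrm{proj}_F\big(u-\mu(\nabla\Phi(u)-g)\big)$ whenever $\mathrm{dist}(u,S)\le\delta$.*

**Proof of lemma 2.1.** Take $\delta=\mu\kappa/(1+\mu L)$. Put $w=u-\mu(\nabla\Phi(u)-g)$ and $p=\mathrm{proj}_Fw$, so that $|w-p|\le\mu\kappa$. For $v\in C$,
$$\langle w-p,v-p\rangle\le\langle w-p,v-\mathrm{proj}_Fv\rangle\le\mu\kappa\,\mathrm{dist}(v,F)\le\mu\langle g,v-p\rangle .$$
Thus $p=\mathrm{proj}_C(w-\mu g)=Tu$. ∎

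**Lemma 2.2** *For $n\in\mathcal N$, put $\sigma_n:=\sigma(E\cap n^\perp)$ and $\phi_n(\lambda):=\langle(\lambda-Q_E)^{-1}n,n\rangle$. Then:*

*(i) $P_Vn\ne0$, $\ \sigma_n\le\sigma(E)$, and $\phi_n>0$ on $]0,\sigma_n[$;*

*(ii) $\phi_n(\sigma_n)=0$ if $\sigma_n<\sigma(E)$;*

*(iii) $\sigma>0$ if $C$ is a polyhedron or $S$ is bounded.*

**Proof of lemma 2.2.** Fix $z\in\mathrm{ri}\,S$. As $F$ contains a ball of $\mathrm{aff}\,F$ centered at $z$, there is $r_0>0$ with
$$\langle n,\bar u-z\rangle\ge r_0|n|\qquad\text{for all }\bar u\in S,\ n\in N(\bar u). \tag{2}$$
Since $\bar u-z\in V$, we get $P_Vn\neq0$. The rest is immediate if $Q_E=0$, so suppose $\sigma(E)<+\infty$.

Let $W=E\cap n^\perp$. The kernel $V\cap n^\perp$ of $Q_W$ has dimension $m-1$, so interlacing of eigenvalues gives $\sigma_n\le\sigma(E)$. On $]0,\sigma(E)[$ the function $\phi_n$ is continuous, and it tends to $+\infty$ at $0$. A number $\lambda$ in this interval is an eigenvalue of $Q_W$ if and only if $(\lambda-Q_E)^{-1}n\in W$, that is, $\phi_n(\lambda)=0$. This proves (i) and (ii).

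In both cases of (iii), the unit vectors of $\mathcal N$ form a compact set. They therefore satisfy $|P_Vn|\ge\theta$ for some $\theta\in\,]0,1]$, and
$$\phi_n(\lambda)\ge\frac{\theta^2}{\lambda}-\frac{1-\theta^2}{\sigma(E)-\lambda}>0\qquad\text{for }0<\lambda<\theta^2\sigma(E).$$
Hence $\sigma\ge\theta^2\sigma(E)$. ∎

**Lemma 2.3** *Let $\bar u\in S\setminus\mathrm{ri}\,S$, and let $M$ be a symmetric operator on $E$ with $\langle Mn,n\rangle>0$ on $N(\bar u)\setminus\{0\}$. Then there are $\nu\in N(\bar u)$ and $c>0$ such that*
$$\langle M\nu,n\rangle\ge c|n|\qquad\text{for all }p\in F\text{ near }\bar u\text{ and all }n\in N(p).$$

**Proof of lemma 2.3.** The cone $N(\bar u)$ is not $\{0\}$, and by (2) it has a compact convex base $\Delta$. The minimax theorem gives
$$\max_{\nu\in\Delta}\min_{n\in\Delta}\langle M\nu,n\rangle=\min_{n\in\Delta}\max_{\nu\in\Delta}\langle M\nu,n\rangle\ge\min_{n\in\Delta}\langle Mn,n\rangle>0 .$$
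This settles the case $p=\bar u$. The general case follows because, as $p\to\bar u$, unit vectors of $N(p)$ can accumulate only in $N(\bar u)$. ∎

Finally, we recall a property of the forward-backward envelope from Patrinos-Stella-Bemporad [15]. Linear functions count as quadratic, with $L=0$.

**Lemma 2.4** *Let $\Phi$ be quadratic, $\mu L<1$ and $G:=I-\mu Q$. For the scalar product $\langle G.,.\rangle$, the map $I-T$ is the $1$-Lipschitz gradient of a convex function $\Psi$ with $\mathrm{Argmin}\,\Psi=S$. Consequently, for every $\gamma>0$, all trajectories of $(\mathcal E)$ converge to points of $S$.*

**Proof of lemma 2.4.** Write $Tu=\mathrm{proj}_C(Gu-h)$ and set
$$\Psi(u)=\tfrac12\langle(G-G^2)u,u\rangle+\langle Gh,u\rangle+\tfrac12\mathrm{dist}^2(Gu-h,C).$$
The Euclidean gradient of $\Psi$ is $G(I-T)$, and both $\Psi$ and $\frac12\langle G.,.\rangle-\Psi$ are convex. Alvarez's theorem [1] states that, for a convex $\mathcal C^1$ potential attaining its minimum and any $\gamma>0$, every heavy ball trajectory converges to a minimizer. It gives the last assertion. ∎

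## 3 The main result

**Theorem 3.1** *Assume $(H_\Phi)$, $(H_C)$, $(H_S)$ and $0<\gamma<\gamma^*$. Then the data $(u_0,v_0)\in H\times H$ whose trajectory converges to a point of $S\setminus\mathrm{ri}\,S$ form a Lebesgue null set.*

*Suppose moreover that $\mu L\le2$ and $\gamma^2>4/(4-\mu L)$, or else that $\Phi$ is quadratic and $\mu L<1$. Then, for almost every $(u_0,v_0)$:*

*(i) $u(t)$ converges to a point of $\mathrm{ri}\,S$;*

*(ii) $Tu(t)\in\mathrm{ri}\,F$ for all large $t$.*

When $C$ is a polyhedron, (ii) says that the constraints active at $Tu(t)$ are exactly those which are active on the whole of $S$.

**Proof of theorem 3.1.** Assertions (i) and (ii) follow from the first statement, the convergence given by [5] or lemma 2.4, and lemma 2.1.

Consider a trajectory converging to $\bar u\in S\setminus\mathrm{ri}\,S$. Since $\ddot u+\gamma\dot u\to0$, we have $\dot u\to0$. Write $u-\bar u=x+y$ with $x\in V$, $y\in V^\perp$. We shall prove that
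$$|x|+|\dot x|=O(e^{-st}),\qquad |y|+|\dot y|=O(e^{-st/2})\qquad\text{for every }s<\gamma. \tag{3}$$

*(a) The equation near $\bar u$.* Move the origin to $\bar u$, and shift time so that lemma 2.1 applies for all $t\ge0$. Put
$$p:=Tu,\qquad n:=P_E\big(u-\mu(\nabla\Phi(u)-g)\big)-p,\qquad r:=\mu P_E(\nabla\Phi(u)-g-Qu).$$
Then $p\in F$ and $n\in N(p)$. By $(H_\Phi)$, we have $P_Vr=0$ and $|r|\le K|y|^2$. The system reads
$$\ddot u+\gamma\dot u+Ju=-n-r,\qquad J:=I-P_E+\mu P_EQ. \tag{4}$$
Since $JP_V=P_VJ=0$, it splits along $V$ and $V^\perp$. In particular,
$$\ddot x+\gamma\dot x=-P_Vn. \tag{5}$$

The operator $J$ equals $\mu Q_E$ on $E$ and induces the identity on $H/E$. Its eigenvalues on $V^\perp$ are therefore real and at least $\min\{1,\mu\sigma(E)\}>\gamma^2/4$. So all characteristic exponents of $\ddot y+\gamma\dot y+Jy=0$ on $V^\perp$ have real part $-\gamma/2$. Given $0<\eta<\gamma/2$, we can choose a Euclidean norm $Y$ of $(y,\dot y)$ adapted to this linear equation and absorb $r=o(Y)$. This gives
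$$\dot Y\le-\eta Y+K|n|\qquad\text{for almost every large }t. \tag{6}$$
Variation of constants in (5) and (6) shows that, for $0<s<\gamma$,
$$\int_0^\infty e^{st}|n|\,dt<\infty\ \Longrightarrow\ \begin{cases}|x|+|\dot x|=O(e^{-st}),\\ |y|+|\dot y|=O(e^{-\eta t})\ \text{ for all }\eta<\min\{s,\gamma/2\}.\end{cases} \tag{7}$$
Let $s_0$ be the supremum of those $s$ for which this integral is finite. To obtain (3), it suffices to show that $s_0\ge\gamma$.

*(b) We have $s_0>0$.* Take $\nu$ from lemma 2.3 with $M=P_V$, and put $\xi:=\langle x,\nu\rangle$. By (5), $\ddot\xi+\gamma\dot\xi\le-c|n|$ for large $t$. Hence $b(t):=\int_t^\infty|n|$ is finite and $\dot\xi+\gamma\xi\ge cb$.

On the other hand, $\langle p,\nu\rangle\le0$ and $p=x+y-Jy-n-r$. So $\xi^+\le K(Y+|n|)$, and
$$-\dot\xi\le K(Y+|n|)-\gamma\xi^--cb. \tag{8}$$
Set $\Lambda:=-\xi+K_1Y+K_2b$. Choosing first $K_1$ and then $K_2$ large, we obtain from (6) and (8)
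$$\dot\Lambda\le-c(\xi^-+Y+b),\qquad \Lambda\le K(\xi^-+Y+b).$$
Thus $\Lambda$ decreases to its limit $0$ at an exponential rate. Since $b$ is nonincreasing, $cb(t+1)\le\Lambda(t)$. So $b$ decays exponentially, and $s_0>0$.

To improve the rate, we use the transform $\hat h(s):=\int_0^\infty e^{st}h(t)\,dt$ and the following lemma.

**Lemma 3.1** *Let $q\ge0$ be a bounded measurable function whose transform converges for some $s>0$. Let $n$ be a bounded measurable vector function such that the transform of $|n|$ has abscissa of convergence $s_0\in\,]0,+\infty[$. Suppose that*
$$\hat q(s)+\langle\ell(s),\hat n(s)\rangle=R(s)\qquad\text{for small }s>0, \tag{9}$$
*where $\ell$ and $R$ are real analytic on $]0,s_1[$ and $s_1>s_0$. Then there is no $c>0$ such that $\langle\ell(s_0),n(t)\rangle\ge c|n(t)|$ for all large $t$. The same holds for sequences, with sums in place of integrals.*

**Proof of lemma 3.1.** Suppose that such a $c$ exists. Replacing $n$ by $0$ on a bounded interval changes $R$ by an analytic function. We may therefore assume that $\langle\ell(s),n(t)\rangle\ge\frac c2|n(t)|$ for all $t$ and all $s$ near $s_0$.

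Landau's theorem [17, Chapter II, §5] states that a finite abscissa of convergence of the transform of a positive measure is a singular point of that transform. Since (9) continues $\hat q$ analytically along $]0,s_0[$, the transform $\hat q$ converges on this interval and (9) holds there.

By Cauchy's estimates, there are $K,\rho>0$ such that the $k$-th Taylor coefficients of $\ell$ and $R$ at every $s$ near $s_0$ are bounded by $K\rho^{-k}$. For such an $s<s_0$, put
$$a_k:=\frac{\rho^k}{k!}\int_0^\infty t^ke^{st}(q+|n|)\,dt .$$
Comparing the $k$-th Taylor coefficients in (9) gives
$$a_k\le K'(1+a_0+\dots+a_{k-1}),$$
with $K'$ independent of $s$ and $k$. Hence $a_k\le(1+K')^{k+1}$. By monotone convergence, $\int_0^\infty e^{(s+\zeta)t}|n|\,dt<\infty$ for $0<\zeta<\rho/(1+K')$. For $s$ close to $s_0$, this contradicts the definition of $s_0$. ∎

**End of the proof of theorem 3.1.**

*(c) We have $s_0\ge\gamma$.* Otherwise, choose $s_1$ with $s_0<s_1<\min\{2s_0,\gamma\}$. By (7), $r=O(e^{-s_1t})$, so $\hat r$ is analytic on $]0,s_1[$.

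For small $s>0$, the transform of $\ddot u+\gamma\dot u$ is $-\lambda(s)\hat u(s)+\chi(s)$, where $\lambda(s):=s(\gamma-s)$ and $\chi$ is entire. The assumption $\gamma<\gamma^*$ gives
$$0<\lambda(s)<\min\{1,\mu\sigma\}\qquad\text{for all }s\in\,]0,\gamma[. \tag{10}$$
In particular, $\lambda(s)-J$ is invertible on this whole interval. From (4) and $p=\ddot u+\gamma\dot u+u$, we get
$$(\lambda-J)\hat u=\hat n+\hat r+\chi,\qquad \hat p=(1-\lambda)\hat u+\chi .$$
Since $\hat n(s)\in E$, it follows that, for small $s>0$,
$$\hat p(s)=M(s)\hat n(s)+R_1(s),\qquad M(s):=(1-\lambda(s))\,(\lambda(s)-\mu Q_E)^{-1},$$
where $M$ and $R_1$ are analytic on $]0,s_1[$.

By (10) and lemma 2.2(i), the operator $M(s_0)$ satisfies the hypothesis of lemma 2.3. Let $\nu$ be the vector provided by that lemma. Then $q:=-\langle p,\nu\rangle$ is nonnegative and decays exponentially, and (9) holds with $\ell(s)=M(s)\nu$. Moreover $\langle\ell(s_0),n(t)\rangle\ge c|n(t)|$ for large $t$. This contradicts lemma 3.1, and (3) is proved.

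*(d) The volume estimate.* By Liouville's formula, the flow $\varphi_t$ of $(\mathcal E)$ on $H\times H$ multiplies volumes by $e^{-\gamma dt}$. The formula extends to Lipschitz maps $T$ by mollification.

Fix $s$ with $\gamma d/(d+1)<s<\gamma$. In the original coordinates, let $Z_j$ be the closed set of data whose trajectory has a limit $\bar u\in S\setminus\mathrm{ri}\,S$ with $|\bar u|\le j$ and satisfies
$$|x|+|\dot x|\le je^{-st},\qquad |y|+|\dot y|\le je^{-st/2}\qquad\text{for all }t\ge0 .$$
By (3), the sets $Z_j$, $j\in\mathbb N$, cover all the data in question.

The relative boundary of $S$ is locally a Lipschitz graph. So the $\varepsilon$-neighborhood in $\mathrm{aff}\,S$ of a bounded part of it has $m$-dimensional volume $O(\varepsilon)$. Estimating in turn the position along $\mathrm{aff}\,S$, the velocity $\dot x$ and the pair $(y,\dot y)$, we find
$$e^{-\gamma dt}\,\mathrm{vol}(Z_j)=\mathrm{vol}(\varphi_tZ_j)\le K\,e^{-st}\,e^{-smt}\,e^{-s(d-m)t}=Ke^{-s(d+1)t}.$$
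Letting $t\to+\infty$ gives $\mathrm{vol}(Z_j)=0$. ∎

**Remarks :** 1) Let $C$ be the cone of positive semidefinite matrices and $\Phi(u)=\frac12|Bu-h|^2$. Suppose that $Bu=h$ has a positive definite solution and that $S$ is bounded. Then $\gamma^*>0$. For $\mu L<1$ and $\gamma<\gamma^*$, almost every trajectory converges to a positive definite solution.

2) The exceptional set is null in $H\times H$. We make no claim about the particular slice $v_0=0$.

## 4 Optimality of the bound on the friction

When $C$ is a polyhedron, write $F=\{v\in\mathrm{aff}\,F:\langle a_i,v\rangle\le b_i\}$ with finitely many $a_i\in E$. We call the problem *regular* if the following two conditions hold:

* at each point of $S$, the vectors $P_Va_i$ of the active constraints are linearly independent;
* $\sigma<\sigma(E)$.

The second condition holds as soon as $Q_E\ne0$ and some $n\in\mathcal N$ is not orthogonal to the eigenspace of $\sigma(E)$, because $\phi_n$ then tends to $-\infty$ at $\sigma(E)$.

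**Theorem 4.1** *Assume $(H_\Phi)$, $(H_C)$, $(H_S)$ and one of the following:*

*(a) $S=F$, as is the case for linear $\Phi$, and $S$ is not an affine subspace;*

*(b) $\Phi$ is quadratic, $C$ is a polyhedron, the problem is regular, and $\mu\sigma<1$.*

*Then, for every $\gamma\ge\gamma^*$, there is a nonempty open set of data whose trajectories converge to points of $S\setminus\mathrm{ri}\,S$.*

**Proof of theorem 4.1.** (a) Here $V=E$ and $\gamma^*=2$. The vector $\nabla\Phi(u)-g$ is orthogonal to $E$, so lemma 2.1 gives $T=\mathrm{proj}_S$ within distance $\delta$ of $S$. If $|\dot u|^2+\mathrm{dist}^2(u,S)$ is initially less than $\delta^2$, it is nonincreasing. The trajectory then converges, by [1] applied to $\frac12\mathrm{dist}^2(.,S)$.

The projection $x$ of $u$ onto $\mathrm{aff}\,S$ satisfies the same equation. Put $D:=\mathrm{dist}(x,S)$. Outside $S$, the distance function is convex with a locally Lipschitz gradient. Hence $\ddot D+\gamma\dot D+D\ge0$ almost everywhere, as long as $D>0$.

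Write $\gamma=\omega+1/\omega$ with $\omega\ge1$, and impose the further open condition $|v_0|<D(0)$. Then $e^{t/\omega}(\dot D+\omega D)$ is nondecreasing and initially positive, so $e^{\omega t}D$ increases. Thus $x(t)\in\mathrm{aff}\,S\setminus S$ for all $t$, and the limit is not in $\mathrm{ri}\,S$.

(b) We construct a face along which the ball slides in its slowest mode. Put $M:=(\sigma-Q_E)^{-1}$. By lemma 2.2 and compactness, the form $\langle M.,.\rangle$ is nonnegative on $\mathcal N$ and vanishes at some $n\in\mathcal N$.

Write $n=\sum_{i\in\mathcal I}\alpha_ia_i$, where all $\alpha_i>0$ and the constraints of $\mathcal I$ are active at a common point of $S$. By linear independence, we can move this point along $V$ to a point of $S$ where exactly these constraints are active. We take it as the origin. Let $U$ be the span of the $a_i$, $i\in\mathcal I$, let $\Gamma$ be the cone they generate, and put $W:=E\cap U^\perp$.

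The vector $n$ is interior to $\Gamma$ in $U$, so it is a local minimizer of the form on $U$. Therefore the form is positive semidefinite on $U$, and $v:=Mn$ belongs to $W$. From $(\sigma-Q_E)v=n$ we obtain
$$Q_Wv=\sigma v,\qquad P_U(I-\mu Q)v=\mu n. \tag{11}$$

The operator $Q_W$ has no eigenvalue $\lambda\in\,]0,\sigma[$. Indeed, an eigenvector $v'$ would give $n':=(\lambda-Q_E)v'\in U\setminus\{0\}$ and
$$0=\langle v',n'\rangle=\langle(\lambda-Q_E)^{-1}n',n'\rangle>\langle Mn',n'\rangle\ge0 .$$

By lemma 2.1, $Tu=P_W(I-\mu Q)u$ whenever $u$ is small and $P_U(I-\mu Q)u\in\Gamma$. In this region, $(\mathcal E)$ is the linear equation
$$\ddot u+\gamma\dot u+(I-P_W+\mu P_WQ)u=0. \tag{12}$$
Its matrix has kernel $V\cap W$ and least positive eigenvalue $\mu\sigma<1$. Only the eigenvalue $1$ can carry nontrivial Jordan blocks, and their size is at most two.

If $\gamma>\gamma^*$, put $\vartheta(t)=e^{-st}$, where $s$ is the smaller root of $s(\gamma-s)=\mu\sigma$. If $\gamma=\gamma^*$, put $\vartheta(t)=(1+t)e^{-\gamma t/2}$. In both cases $\vartheta v$ solves (12). Every solution $h$ of (12) with data of norm at most $\varepsilon$ satisfies
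$$|h(t)-h_\infty|\le K\varepsilon\vartheta(t),\qquad h_\infty\in V\cap W,\qquad |h_\infty|\le K\varepsilon .$$
The operator $P_U(I-\mu Q)$ vanishes on $V\cap W$. By (11), for small $\varepsilon$ and all $t\ge0$,
$$P_U(I-\mu Q)(\vartheta v+h)=\vartheta\,(\mu n+O(\varepsilon))\in\Gamma .$$
For a small fixed $\varepsilon'>0$, the functions $\varepsilon'(\vartheta v+h)$ therefore solve $(\mathcal E)$, and their data fill a ball. The constraints of $\mathcal I$ are active at their limits, which are thus outside $\mathrm{ri}\,S$. ∎

**Remark :** Consider a linear program with $S$ not affine, or a regular quadratic program satisfying $(H_S)$ with $\mu L<1$. By theorems 3.1 and 4.1, almost every trajectory converges to $\mathrm{ri}\,S$ *if and only if* $\gamma<\gamma^*$. For example, take $\Phi(u)=\frac12u_2^2$ on the half-plane $u_1\sin\theta+u_2\cos\theta\le0$, with $0<\theta<\pi/2$ and $\mu<1$. The exact threshold is $2\sqrt\mu\,\sin\theta$.

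## 5 Two complements

For linear objectives, theorem 3.1 has a quantitative form.

**Theorem 5.1** *Let $\Phi$ be linear, and assume $(H_C)$, $m\ge1$ and $0<\gamma<2$. For every compact set $X\subset H\times H$ there is a constant $K$ such that, for all Borel sets $Z\subset S$,*
$$\mathrm{vol}\{(u_0,v_0)\in X:\ \lim_{t\to+\infty}u(t)\in Z\}\le K\,\mathrm{vol}_m(Z).$$
*In particular, the data in $X$ whose limit is within $\varepsilon$ of the relative boundary of $S$ have volume $O(\varepsilon)$.*

**Proof of theorem 5.1.** All constants below are uniform over $X$. The set $\{|\dot u|^2+\mathrm{dist}^2(u,S)<\delta^2\}$ is open and forward invariant, and every trajectory enters it by lemma 2.4. After flowing for a fixed time, we may assume that it contains $X$.

Let $x$ be the projection of $u$ onto $\mathrm{aff}\,S$, and put $y:=u-x$ and $n:=x-\mathrm{proj}_Sx$. Then
$$\ddot x+\gamma\dot x+n=0,\qquad \ddot y+\gamma\dot y+y=0,$$
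so $|y|+|\dot y|\le Ke^{-\gamma t/2}$. Put $\Theta:=(|\dot x|^2+|n|^2)^{1/2}$ and $\Omega:=e^{\gamma t}\Theta$. We claim that $\Omega\le K$.

We have $\frac{d}{dt}\Theta^2=-2\gamma|\dot x|^2$, whence
$$0\le\dot\Omega\le\gamma e^{\gamma t}|n|. \tag{13}$$
Also $\frac d{dt}\langle n,\dot x\rangle\le|\dot x|^2-\gamma\langle n,\dot x\rangle-|n|^2$. For small $\varepsilon>0$, the function $\Theta^2+\varepsilon\langle n,\dot x\rangle$ is thus comparable to $\Theta^2$ and has derivative at most $-c\,\Theta^2$. With $\bar u=\lim u$, it follows that for some $\eta>0$
$$\rho(s):=\sup_{\tau\ge s}|x(\tau)-\bar u|\le Ke^{-\eta(s-t)}\Theta(t)\qquad(s\ge t). \tag{14}$$

By (13), $\Omega$ is constant on any final interval where $n$ vanishes. So consider only times $s$ after which $n$ is not identically zero. Let $e_s$ be the point of least norm in the closed convex hull of $\{n(\tau)/|n(\tau)|:\tau\ge s,\ n(\tau)\ne0\}$. With $z$ and $r_0$ as in (2), we have $\langle n(\tau),\bar u-z\rangle\ge(r_0-\rho(\tau))|n(\tau)|$. After another fixed time shift, $c_0\le|e_s|\le1$ with $c_0>0$ uniform. Moreover $|e_s|$ is nondecreasing in $s$.

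Take $t_0\le s$ with $|e_s|^2-|e_{t_0}|^2\le c_0^4/4$. The least norm property gives $|e_s-e_{t_0}|\le c_0^2/2$, and then
$$\langle n(t),e_s\rangle\ge\tfrac12c_0^2|n(t)|\qquad(t\ge t_0).$$
Put $\xi:=\langle x-\bar u,e_s\rangle$ and $\psi:=-e^{\gamma t}\dot\xi$. By (13), $\dot\psi\ge c\,\dot\Omega\ge0$ on $[t_0,+\infty[$.

For $v\in S$ and $\tau\ge s$ we have $\langle v-x(\tau),n(\tau)\rangle\le0$, so $\langle v-\bar u,e_s\rangle\le\rho(s)$. Taking $v=\mathrm{proj}_Sx(t)$ gives
$$\ddot\xi+\gamma\dot\xi+\xi\le\rho(s).$$
By Sturm comparison, each interval $[t,t+2\pi/\sqrt{4-\gamma^2}]$ contains a time $t'$ with $\xi(t')\le\rho(s)$. For $t\ge t_0$, we also have
$$\xi(t')=\int_{t'}^\infty e^{-\gamma\tau}\psi(\tau)\,d\tau\ge\gamma^{-1}e^{-\gamma t'}\psi(t).$$
Hence $\psi(t)\le Ke^{\gamma t}\rho(s)$. Together with (14) and $|\psi(t_0)|\le\Omega(t_0)$, this yields
$$\Omega(t)\le K\Omega(t_0)+Ke^{-\eta(s-t)}\Omega(t)\qquad(t_0\le t\le s).$$
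The last term can be absorbed when $s-t$ exceeds a fixed constant. As $\Omega(s)\le e^{\gamma(s-t)}\Omega(t)$, we obtain $\Omega(s)\le K\Omega(t_0)$. The times under consideration split into at most $1+4/c_0^4$ intervals on each of which $|e_s|^2$ varies by at most $c_0^4/4$. The claim follows.

Thus $|x-\bar u|+|\dot x|\le Ke^{-\gamma t}$. For compact $Z$, the computation of step (d) bounds the volume in the statement by
$$K\,\mathrm{vol}_m\{v\in\mathrm{aff}\,S:\mathrm{dist}(v,Z)\le Ke^{-\gamma t}\},$$
which tends to $K\,\mathrm{vol}_m(Z)$. Borel sets follow by inner regularity. ∎

We end with the explicit discretization of $(\mathcal E)$:
$$u_{k+1}=u_k+\beta(u_k-u_{k-1})+\alpha(Tu_k-u_k),\qquad \alpha>0,\quad 0<\beta<1. \tag{15}$$

**Theorem 5.2** *Assume $(H_\Phi)$, $(H_C)$, $(H_S)$ and*
$$(1-\sqrt\beta)^2<\alpha\min\{1,\mu\sigma\},\qquad \alpha\max\{1,\mu L\}<(1+\sqrt\beta)^2 .$$
*Then the pairs $(u_0,u_{-1})$ for which $(u_k)$ converges to a point of $S\setminus\mathrm{ri}\,S$ form a null set. If moreover $\Phi$ is quadratic, $\mu L<1$ and $\alpha<2(1-\beta)$, then $(u_k)$ converges to a point of $\mathrm{ri}\,S$ for almost every pair.*

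*For a solvable linear program, all these conditions hold with $\alpha=1$, any $\mu>0$ and any $\beta\in\,]0,1/2[$.*

**Proof of theorem 5.2.** We follow steps (a) to (d) of the proof of theorem 3.1 with $\gamma:=\log(1/\beta)$. Integrals become sums, velocities become backward differences, and $\ddot u+\gamma\dot u$ becomes $\alpha^{-1}(u_{k+1}-(1+\beta)u_k+\beta u_{k-1})$.

(a) Each eigenvalue $\omega$ of $J$ on $V^\perp$ satisfies $|1+\beta-\alpha\omega|<2\sqrt\beta$. The corresponding characteristic roots thus have modulus $e^{-\gamma/2}$. Relations (5) and (6) become
$$x_{k+1}-x_k=e^{-\gamma}(x_k-x_{k-1})-\alpha P_Vn_k,\qquad Y_{k+1}\le e^{-\eta}Y_k+K|n_k|,$$
and they imply (7).

(b) With $b_k=\sum_{j\ge k}|n_j|$, summation gives $\xi_{k+1}-\beta\xi_k\ge cb_{k+1}$. Hence (8) becomes
$$\xi_k-\xi_{k+1}\le K(Y_k+|n_k|)-(1-\beta)\xi_k^--cb_k,$$
and the same function $\Lambda$ decays geometrically.

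(c) The transform identities hold with an entire $\chi$ and with $\lambda(s)=\alpha^{-1}(1+\beta-e^{-s}-\beta e^s)$. On $]0,\gamma[$ we have $0<\lambda(s)\le(1-\sqrt\beta)^2/\alpha$. So (10) holds, and lemma 3.1 applies.

(d) By Fubini's theorem, the homeomorphism $(u_k,u_{k-1})\mapsto(u_{k+1},u_k)$ multiplies volumes by $\beta^d=e^{-\gamma d}$. The volume estimate is unchanged, which proves the first assertion.

It remains to check convergence in the quadratic case, by the standard inertial argument of [1]. Use the norm of lemma 2.4 and put $d_k:=u_k-u_{k-1}$. The energy $\Psi(u_k)+\frac\beta{2\alpha}|d_k|^2$ decreases at each step by at least $(\frac{1-\beta}\alpha-\frac12)|d_{k+1}|^2$. Thus $\sum|d_k|^2<\infty$, and all cluster points lie in $S$. For $z\in S$, the sequence $h_k:=\frac12|u_k-z|^2$ satisfies
$$h_{k+1}-h_k\le\beta(h_k-h_{k-1})+\tfrac12|d_{k+1}|^2+\tfrac\beta2|d_k|^2 .$$
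The positive parts of its increments are therefore summable, so $h_k$ converges. Hence $(u_k)$ is bounded, and taking for $z$ one of its cluster points completes the proof. ∎
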